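# Explicit basins of quadratic convergence for the $\mathcal{VU}$-proximal algorithm

Claude

*Autonomous unpublished manuscript*

**Key words:** Proximal algorithm, partly smooth function, Riemannian Newton method, semialgebraic function, smoothed analysis.

**AMS Subject Classification:** *Primary*: 49J52, 90C53; *Secondary*: 14P10, 65Y20, 90C31

**Abstract**

The $\mathcal{VU}$-proximal algorithm alternates a Newton step along an active manifold with a proximal step of parameter $\lambda$. Daniilidis, Hare and Malick proved its quadratic convergence on an unspecified neighborhood of a nondegenerate critical point. We bound this neighborhood from below. We first assume that the critical point moves smoothly, with constant rank, under linear tilts, and obtain an explicit radius and a sharp constant. We then consider any proper lower semicontinuous semialgebraic function on $\mathbb R^n$, described by $s$ polynomials of degree at most $d$ and tilted by a vector drawn uniformly from a ball of radius $\sigma$. With probability $1-\delta$, the radius at every global minimizer of norm at most $R$ is at least $\min\{a,a^2/R\}$, where $a=\lambda\sigma\delta(sd)^{-O(n)}$. This holds whatever the coefficients of the polynomials. The exponent has the optimal order, and no such bound exists when a projection replaces the proximal step. If the function is also convex, with domain in the ball of radius $R$, then with probability $1-\delta$ a safeguarded version reaches accuracy $\varepsilon R$ in $\log_2\log_2(2/\varepsilon)$ iterations plus a number polynomial in $n$, $\ln(sd)$ and $R/(\lambda\sigma\delta)$.

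## 1 Introduction

Newton's method can be applied to a nonsmooth function $f$ if the iterates are kept on a manifold $\mathcal M$ along which $f$ is smooth. They can be kept there by projection [MM05] or by the proximal mapping [MS05]. The second choice gives the $\mathcal{VU}$-proximal algorithm, whose conceptual form was analyzed by Daniilidis, Hare and Malick [DHM06]. They assume that $f$ is prox-bounded, prox-regular and partly smooth at $\bar x$, that $0\in\operatorname{ri}\partial f(\bar x)$, and that the Riemannian Hessian is nonsingular. They conclude that, near $\bar x$, proximal points lie on $\mathcal M$ and the algorithm converges quadratically [DHM06, Theorems 28 and 31].

This result has since been extended to generalized equations [LW21] and to proximal gradient correctors [BIM23]. Other Newton schemes replace its hypotheses by semismoothness or error bounds [GO21], [LeW26], and the underlying second-order theory has been refined [HS23], [Liu26]. For semialgebraic functions, an active manifold and second-order nondegeneracy are available for almost every linear tilt [BDL11], [DIL16].

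To our knowledge, all these results leave the region of fast convergence unspecified, or describe it through local constants of the problem. In the setting of [DHM06], such constants include the curvature of $\mathcal M$, the conditioning of the Hessian, and the distance from $0$ to the relative boundary of $\partial f(\bar x)$. They can be arbitrarily bad among problems of a fixed size. The purpose of this work is to prove, for the same algorithm, a bound that involves none of them.

In Section 2 we study the algorithm through the map that sends a tilt to the corresponding critical point. The predictor turns out to be exactly a first-order Taylor extrapolation of this map, and the corrector solves an equation whose inverse Jacobian has norm at most $1/\lambda$. This yields an explicit form of the theorem of [DHM06] (Theorem 6). It covers their setting for $C^3$ data, and we observe that $C^2$ data do not suffice.

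Section 3 contains the main result (Theorem 12). For a lower semicontinuous semialgebraic function, we bound the radius of quadratic convergence in terms of the distance from the tilt to an algebraic hypersurface of degree $(sd)^{O(n)}$. The bound applies to critical points of norm at most $R$ that are fixed by a proximal mapping with parameter larger than $2\lambda$, and in particular to global minimizers of norm at most $R$. Nothing is claimed for tilts on the hypersurface. For a random tilt the bound is independent of the coefficients. It fails for the projection corrector, which gives a quantitative reason for the preference expressed in [DHM06]. In Section 4 we deduce a global iteration bound for randomly tilted convex semialgebraic functions with bounded domain. As in [DHM06], proximal points and Newton steps are taken to be exact.

Several of our tools come from elsewhere. Estimating Newton basins and condition numbers by the distance to an algebraic set goes back to [Ren87], [Dem88] and [SS93]. See [BCL08] for its use in smoothed analysis and [DPM03] for Newton basins on manifolds. Smoothness of the inverse subdifferential was used to analyze proximal methods in [BQ00]. Bounding derivatives by fixing the signs of higher derivatives is a device of tame geometry [YC04].

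### 1.1 Notation and preliminaries

**(a) Notions from variational analysis.** Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $B(v,\rho)$ is an open ball. We write
$$f_v=f-\langle v,\cdot\rangle,\qquad P_\lambda f(z)=\operatorname*{argmin}_y\Big\{f(y)+\frac1{2\lambda}\|y-z\|^2\Big\}.$$
For $\mu>0$, let $S_\mu$ be the set of pairs $(x,w)$ such that $f(x)$ is finite and
$$f(y)\ge f(x)+\langle w,y-x\rangle-\frac1{2\mu}\|y-x\|^2\quad\text{for all }y.\tag{1}$$
Equivalently, $x\in P_\mu f(x+\mu w)$. For fixed $x$, the vectors $w$ satisfying (1) form a convex set. If $(x,w)\in S_\mu$ and $0<\lambda<\mu$, expanding the square gives
$$P_\lambda f_v\big(x+\lambda(w-v)\big)=\{x\}\quad\text{for every }v.\tag{2}$$

We call $\bar x$ a *$\mu$-critical point* of $f_v$ if $(\bar x,v)\in S_\mu$. Global minimizers are $\mu$-critical for every $\mu$. If $f+\|\cdot\|^2/(2\mu)$ is convex, all critical points are $\mu$-critical. Partial smoothness and prox-regularity are understood as in [DHM06, Definitions 14 and 26].

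**(b) The algorithm.** Manifolds are embedded in $\mathbb R^n$. Suppose that $f$ is finite and $C^2$ along a $C^2$ manifold $\mathcal M$. We denote the tangent space by $\mathrm T_{\mathcal M}(x)$ and the Riemannian gradient by $\nabla_{\mathcal M}f(x)$. The Riemannian Hessian $\nabla^2_{\mathcal M}f(x)$ is the derivative of $\nabla_{\mathcal M}f$ followed by the projection onto $\mathrm T_{\mathcal M}(x)$. We write one iteration for $f_v$ as a map $z\mapsto z_+$ between predicted points:
$$x=P_\lambda f_v(z),\qquad z_+=x-[\nabla^2_{\mathcal M}f_v(x)]^{-1}\nabla_{\mathcal M}f_v(x).\tag{3}$$

**(c) Notions from real algebraic geometry.** We use four known facts.

- **(A1)** (Perron's theorem, see [Pło05].) Any $N+1$ polynomials in $N$ variables, of degrees at most $d_0,\dots,d_N$ with all $d_i\ge1$, satisfy a nonzero polynomial relation of degree at most $d_0\cdots d_N$.
- **(A2)** ([RBG01].) For $s$ polynomials $p_i$ of degree at most $d$, the set $\{i:p_i(y)=0\}$ takes at most $(sd+1)^N$ values as $y$ ranges over $\mathbb R^N$.
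- **(A3)** ([BL23].) Let $\Sigma\subset\mathbb R^n$ be the zero set of a nonzero polynomial of degree at most $E$, and let $v$ be uniform in a ball of radius $\sigma$. Then $\operatorname{Prob}\{\operatorname{dist}(v,\Sigma)\le\ell\}\le c_0nE\ell/\sigma$, where $c_0$ is an absolute constant.
- **(A4)** (See [BPR06].) Let $Q(w,\tau)$ be a square-free polynomial on $\mathbb R^n\times\mathbb R$ of degree $E$, with positive degree in $\tau$. The resultant of $Q$ and $\partial_\tau Q$ with respect to $\tau$ is a nonzero polynomial in $w$ of degree at most $2E^2$. Over a ball where it does not vanish, the real zeros of $Q$ form finitely many disjoint graphs of analytic functions, and $\partial_\tau Q\ne0$ on these graphs.

## 2 Critical branches

### 2.1 Definition and first properties

**Definition 1 (Critical branch).** *A $\mu$-branch of $f$ through $(\bar x,v)$, with radius $\rho>0$ and modulus $K$, is a $C^2$ map $\xi:U\to\mathbb R^n$ on an open ball $U$ with center $v$ and radius larger than $\rho$, such that:*

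*(i) $\xi(v)=\bar x$ and $(\xi(w),w)\in S_\mu$ for all $w\in U$;*

*(ii) $\mathrm D\xi$ has constant rank on $U$;*

*(iii) $\|\mathrm D^2\xi(w)\|\le K$ for all $w\in B(v,\rho)$.*

For convex $f$, a branch is the gradient of the conjugate $f^*$. The next lemma provides a substitute for $f^*$ in general.

**Lemma 2 (Local conjugate).** *Let $\xi$ be $C^1$ on an open set, with $(\xi(w),w)\in S_\mu$ there. Then $\psi(w)=\langle w,\xi(w)\rangle-f(\xi(w))$ has gradient $\xi$. The matrix $X(w)=\mathrm D\xi(w)$ is symmetric, and*
$$\|(X(w)+\lambda I)^{-1}\|\le1/\lambda\quad\text{for }0<\lambda\le\mu/2.\tag{4}$$

*Proof.* Put $u=\xi(w')-\xi(w)$. Applying (1) at $w'$ and at $w$ gives
$$-\frac{\|u\|^2}{2\mu}\le\psi(w')-\psi(w)-\langle\xi(w),w'-w\rangle\le\langle u,w'-w\rangle+\frac{\|u\|^2}{2\mu}.$$
Both bounds are $O(\|w'-w\|^2)$, so $\nabla\psi=\xi$ and $X=\nabla^2\psi$ is symmetric. Comparing the two bounds as $w'\to w$ gives $\langle Xh,h\rangle+\|Xh\|^2/\mu\ge0$ for all $h$. Hence $X$ has no eigenvalue in $(-\mu,0)$, and (4) follows. ∎

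**Proposition 3 (Partial smoothness gives a branch).** *Suppose that $f$ is prox-bounded, prox-regular at $\bar x$, and $C^3$-partly smooth at $\bar x$ relative to $\mathcal M$. Suppose also that $0\in\operatorname{ri}\partial f(\bar x)$ and that $H=\nabla^2_{\mathcal M}f(\bar x)$ is nonsingular. Then for small $\mu$ there is a $\mu$-branch through $(\bar x,0)$, and it is a submersion into $\mathcal M$.*

*Proof.* By [DHM06, Theorems 28 and 29], for small $\mu$ the map $P=P_\mu f$ is $C^2$ near its fixed point $\bar x$, takes values in $\mathcal M$, and satisfies
$$\mu\nabla_{\mathcal M}f(P(z))=\mathrm P_{\mathrm T_{\mathcal M}(P(z))}(z-P(z)).$$
Let $J=\mathrm DP(\bar x)$, and let $\Pi$ be the projector onto $\mathrm T_{\mathcal M}(\bar x)$. Then $\Pi J=J$, and differentiation gives $\mu HJ=\Pi-J$. Thus $J$ has rank $\dim\mathcal M$, and $P$ is a submersion into $\mathcal M$ near $\bar x$.

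If $Jh=h$, then $h$ is tangent and $Hh=0$, so $h=0$. Therefore $G=(\mathrm{id}-P)/\mu$ is a local $C^2$ diffeomorphism with $G(\bar x)=0$. Take $\xi=P\circ G^{-1}$ on a small ball. ∎

### 2.2 The manifold of a branch

Conversely, a branch determines a manifold and the Riemannian derivatives of $f$ on it. We need this on the whole ball $B(v,\rho)$, without shrinking it.

**Proposition 4 (Riemannian derivatives along a branch).** *Let $\xi$ be a branch as in Definition 1. Then $\mathcal M=\xi(B(v,\rho))$ is a $C^2$ manifold, $\xi:B(v,\rho)\to\mathcal M$ is a submersion, and $f$ is $C^2$ along $\mathcal M$. For $w\in B(v,\rho)$, $x=\xi(w)$ and $g=\nabla_{\mathcal M}f_v(x)$:*

*(i) $g$ is the projection of $w-v$ onto $\mathrm T_{\mathcal M}(x)$, and $\xi(v+g)=x$;*

*(ii) $\nabla^2_{\mathcal M}f_v(x)$ is nonsingular, and its inverse is the restriction of $X(v+g)$ to $\mathrm T_{\mathcal M}(x)$.*

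*Proof.* We first show that
$$\xi^{-1}(\xi(w))=U\cap(w+\ker X(w))\quad\text{for }w\in U.\tag{5}$$
The map $(x,w)\mapsto x+\mu w/2$ is injective on $S_\mu$ by (2), and $w\mapsto\xi(w)+\mu w/2$ is open by (4). Hence the pairs $(\xi(w),w)$ form a relatively open subset of $S_\mu$.

Suppose that $\xi(w_0)=\xi(w_1)=x$. Then $(x,w)\in S_\mu$ for all $w\in[w_0,w_1]$. The set of $w$ in this segment with $\xi(w)=x$ is therefore both open and closed in it. So the fibers of $\xi$ are convex. By the constant rank theorem, the fiber through $w$ is a manifold with tangent space $\ker X(w)$ at $w$. Being convex, it is open in $w+\ker X(w)$. It is also closed in $U$, which proves (5).

Let $\Pi(w)$ be the orthogonal projector onto $\operatorname{Im}X(w)=(\ker X(w))^\perp$. It is $C^1$ because the rank is constant. Suppose that $w,w_k\in B(v,\rho)$ and $\xi(w_k)\to\xi(w)$. Along a subsequence, $w_k\to w^\circ\in U$, and $w-w^\circ\in\ker X(w^\circ)$ by (5). The points
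$$w_k'=w_k+(I-\Pi(w_k))(w-w^\circ)$$
tend to $w$, and (5) gives $\xi(w_k')=\xi(w_k)$ for large $k$. Thus $\xi:B(v,\rho)\to\mathcal M$ is open. By the constant rank theorem, $\mathcal M$ is a $C^2$ manifold with tangent spaces $\operatorname{Im}X(w)$, and $\xi$ is a submersion onto it.

The function $f\circ\xi=\langle\cdot,\xi\rangle-\psi$ is $C^2$ with gradient $X(w)w$. So $f$ is $C^2$ along $\mathcal M$, and
$$\nabla_{\mathcal M}f_v(\xi(w))=\Pi(w)(w-v).\tag{6}$$
Now $v+g$ lies in $B(v,\rho)$ and in $w+\ker X(w)$, so (5) completes the proof of (i).

For (ii), differentiate (6) at $v+g$ in a direction $h$, and apply $\Pi=\Pi(v+g)$. This gives
$$\nabla^2_{\mathcal M}f_v(x)\,X(v+g)h=\Pi h+\Pi(\mathrm D\Pi\,h)g.$$
The last term vanishes, because $g=\Pi g$ and differentiating $\Pi^2=\Pi$ gives $\Pi(\mathrm D\Pi\,h)\Pi=0$. ∎

### 2.3 Explicit quadratic convergence

**Definition 5 (Radius of quadratic convergence).** *Fix $v$ and $\lambda$. A number $r>0$ is a radius of quadratic convergence at $\bar x$ if there is a $C^2$ manifold $\mathcal M\ni\bar x$, along which $f$ is $C^2$, such that:*

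*(i) $P_\lambda f_v$ is a single-valued $C^2$ submersion from $B(\bar x,r)$ into $\mathcal M$;*

*(ii) for every $z\in B(\bar x,r)$, the iteration (3) is well defined and*
$$\|z_+-\bar x\|\le\frac{\|z-x\|^2}{2r}\le\frac{\|z-\bar x\|^2}{2r}.\tag{7}$$

Every smaller positive number is then a radius as well. From any $z_0\in B(\bar x,r)$, the iterates satisfy
$$\|z_k-\bar x\|\le2r\,2^{-2^k},\qquad\|x_k-\bar x\|\le2\|z_k-\bar x\|.$$

**Theorem 6 (Quadratic convergence along a branch).** *Suppose that $f$ has a $\mu$-branch through $(\bar x,v)$ with radius $\rho$ and modulus $K$, and let $0<\lambda\le\mu/2$. For $z\in B(\bar x,\lambda\rho)$, the iteration (3) is well defined on the manifold of Proposition 4, and*
$$\lambda\|\nabla_{\mathcal M}f_v(x)\|\le\|z-x\|\le\|z-\bar x\|,\qquad\|z_+-\bar x\|\le\frac K2\|\nabla_{\mathcal M}f_v(x)\|^2.\tag{8}$$
*Every $r>0$ with $r\le\lambda\rho$ and $Kr\le\lambda^2$ is a radius of quadratic convergence at $\bar x$.*

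*Proof.* Put $\zeta(w)=\xi(w)+\lambda(w-v)$, and consider the differential equation
$$\dot w=(X(w)+\lambda I)^{-1}(z-\bar x),\qquad w(0)=v.$$
By (4) the speed is at most $\|z-\bar x\|/\lambda<\rho$. So the solution exists on $[0,1]$ and stays in $B(v,\rho)$. Along it, $\zeta$ starts at $\bar x$ and has derivative $z-\bar x$. The endpoint $w=w(1)$ therefore satisfies
$$\zeta(w)=z,\qquad\lambda\|w-v\|\le\|z-\bar x\|.$$

By (2), $P_\lambda f_v\circ\zeta=\xi$. Since $\zeta$ is a local $C^2$ diffeomorphism, $P_\lambda f_v$ is a $C^2$ submersion into $\mathcal M$ near $z$. Moreover $x=\xi(w)$ and $z-x=\lambda(w-v)$. Proposition 4(i) now gives the first part of (8).

With $g=\nabla_{\mathcal M}f_v(x)$, Proposition 4 also gives
$$z_+=\xi(v+g)-\mathrm D\xi(v+g)\,g.$$
This is the first-order Taylor approximation of $\xi(v)=\bar x$ at $v+g$, so its error is at most $K\|g\|^2/2$. The last assertion follows from (8). ∎

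Since $\|\nabla_{\mathcal M}f_v(x)\|=O(\|x-\bar x\|)$, Proposition 3 and Theorem 6 contain [DHM06, Theorem 31] for $C^3$ data. That theorem is stated for $C^2$ data, but its proof differentiates the Hessian, and some additional smoothness is needed.

**Example 7 (Two derivatives do not suffice).** Let $f(x)=x^2/2+|x|^{5/2}$ and $\mathcal M=\mathbb R$. As $x\downarrow0$, the Newton point of $x$ is asymptotic to $\frac54x^{3/2}$, and $P_\lambda f(z)\sim z/(1+\lambda)$ as $z\to0$. The order of convergence is therefore exactly $3/2$. ∎

**Example 8 (Sharpness of the constant).** Let $f$ be the conjugate of the restriction of $\epsilon w^2/2+Kw^3/6$ to $|w|\le\epsilon/K$, and let $v=0$. Then $\xi(w)=\epsilon w+Kw^2/2$. For $z=\xi(w)+\lambda w$ we find $z_+=-Kw^2/2$. Hence $|z_+|/z^2\to K/(2(\lambda+\epsilon)^2)$ as $z\to0$. Since $\epsilon>0$ is arbitrary, the constant $K/(2\lambda^2)$ given by (8) cannot be lowered. ∎

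## 3 Semialgebraic functions

Let $s\ge1$ and $d\ge2$. We say that $f$ has *format $(s,d)$* if its graph or its epigraph is a Boolean combination of sign conditions on polynomials $p_1,\dots,p_s$ of degree at most $d$ on $\mathbb R^{n+1}$. No bound is placed on the coefficients.

**Example 9 (Formats).** A maximum of $s$ polynomials of degree at most $d$ has format $(s,d)$. If $\mathcal F$ is an affine map into the symmetric $m\times m$ matrices, $m\ge2$, then $\lambda_{\max}\circ\mathcal F$ has format $(m,m)$. Indeed, semidefiniteness is determined by the signs of the coefficients of the characteristic polynomial.

More generally, suppose that $\operatorname{epi}f$ is the projection of a set described by $s_0$ polynomials of degree at most $d_0\ge2$, using $m$ additional variables. Quantifier elimination [BPR06, Theorem 14.16] gives a format with $\ln(sd)=O(nm\ln(s_0d_0))$. This covers semidefinite-representable functions. ∎

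### 3.1 Construction of branches

Fix $f$ of format $(s,d)$, and put
$$\Gamma=\{(x,f(x),w):(x,w)\in S_\mu\text{ for some }\mu>0\},\qquad D=(sd+1)^{n+1}(2d)^{n+2}.$$
We control $\Gamma$ by penalization, which avoids stratifying the graph of $f$.

**Lemma 10 (Algebraic relations).** *Let $L:\mathbb R^{2n+1}\to\mathbb R^n$ be linear, and let $\varphi$ be a polynomial on $\mathbb R^{2n+1}$ of degree at most $E$, where $E\ge1$. There is a nonzero polynomial $Q$ on $\mathbb R^n\times\mathbb R$, of degree at most $ED$, such that $Q(L,\varphi)=0$ on $\Gamma$.*

*Proof.* Let $I$ be a set of the form $\{i:p_i(x,t)=0\}$ for some $(x,t,w)\in\Gamma$, and put $q=\sum_{i\in I}p_i^2$. For $k\in\mathbb N$, consider the following $n+2$ polynomials in $(y,\tau)\in\mathbb R^{n+1}$:
$$F=1+k\,\partial_\tau q,\qquad L(y,\tau,k\nabla_yq),\qquad\varphi(y,\tau,k\nabla_yq).$$
By (A1) they satisfy a nonzero relation of degree at most $E(2d)^{n+2}$. The polynomial $F$ is nonzero, since it equals $1$ where $q=0$. We may therefore divide the relation by the largest power of its first variable that divides it. Setting that variable to zero gives a nonzero polynomial $Q_{I,k}$ such that
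$$Q_{I,k}(L,\varphi)=0\ \text{ at }(y,\tau,k\nabla_yq(y,\tau))\quad\text{whenever }F(y,\tau)=0.\tag{9}$$
Normalize the coefficient vector of $Q_{I,k}$ to have length one. Let $Q_I\ne0$ be a limit of these polynomials along a subsequence $k\to\infty$.

Now take any $(x,t,w)\in\Gamma$ with index set $I$, and choose $\mu$ with $(x,w)\in S_\mu$. Choose a closed ball $N$ around $(x,t)$ on which the $p_i$, $i\notin I$, keep their signs. Then $N\cap\{q=0\}\subset\operatorname{epi}f$. By (1), on this set the function
$$h(y,\tau)=\tau-t-\langle w,y-x\rangle+\|y-x\|^2/\mu$$
is nonnegative and vanishes only at $(x,t)$.

Let $(y_k,\tau_k)$ minimize $h+kq$ on $N$. The minimum is at most $0$, so every cluster point satisfies $q=0$ and $h\le0$. Hence $(y_k,\tau_k)\to(x,t)$. For large $k$, stationarity gives
$$F(y_k,\tau_k)=0,\qquad k\nabla_yq(y_k,\tau_k)=w-2(y_k-x)/\mu\to w.$$
Passing to the limit in (9) shows that $Q_I(L,\varphi)$ vanishes at $(x,t,w)$. By (A2), $Q=\prod_IQ_I$ has the required degree. ∎

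**Proposition 11 (Branches away from a hypersurface).** *Let $f$ have format $(s,d)$, and let $\nu,R>0$. There is a nonzero polynomial $\Delta$ on $\mathbb R^n$, of degree $O(n^5D^3)$, with the following property. Suppose that $\Delta$ has no zero in $U=B(v,3\rho)$, that $\|\bar x\|\le R$, and that $(\bar x,v)\in S_\mu$ for some $\mu>\nu$. Then $f$ has a $\nu$-branch through $(\bar x,v)$ with radius $\rho$ and modulus $4n^{3/2}R/\rho^2$.*

*Proof. Step 1: definition of $\Delta$.* Lemma 10 gives nonzero polynomials $Q_1,Q_2$ such that
$$Q_1\Big(x+\nu w,\;t+\frac\nu2\|w\|^2\Big)=0,\qquad Q_2\big(w,\langle w,x\rangle-t\big)=0\qquad\text{for }(x,t,w)\in\Gamma.$$
Multiply each by its last variable and take the square-free part. Their degrees are then at most $2D+1$, and (A4) applies. Let $\Delta_1,\Delta_2$ be the resultants.

By implicit differentiation, for $1\le|\alpha|\le4$ there are polynomials $N_\alpha$ of degree $O(D)$ such that
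$$\partial^\alpha\psi(w)=\frac{N_\alpha(w,\psi(w))}{\big(\partial_\tau Q_2(w,\psi(w))\big)^{2|\alpha|-1}}\tag{10}$$
for every analytic root $\psi$ of $Q_2$ over a ball where $\Delta_2\ne0$. Put $\widetilde N_\alpha(x,t,w)=N_\alpha(w,\langle w,x\rangle-t)$. Let $\Phi$ consist of the following polynomials in $(x,t,w)$:

- the coordinates $x_1,\dots,x_n$;
- $\|x\|^2-R^2$ and $\Delta_1(x+\nu w)$;
- the $\widetilde N_\alpha$ with $|\alpha|=3$ or $4$;
- for each $j\le n$, the sum of the squares of the $j\times j$ minors of $(\widetilde N_{e_i+e_l})_{i,l}$.

There are $O(n^4)$ of them, each of degree $O(nD^2)$. For $\varphi\in\Phi$, Lemma 10 gives a relation $Q_\varphi(w,\varphi)=0$ on $\Gamma$. Write
$$Q_\varphi(w,\tau)=\tau^{m_\varphi}\widehat Q_\varphi(w,\tau),\qquad\Delta_\varphi=\widehat Q_\varphi(\cdot,0)\not\equiv0.$$
Set $\Delta=\Delta_2\prod_{\varphi\in\Phi}\Delta_\varphi$. This polynomial has degree $O(n^5D^3)$ and depends only on $f$, $\nu$ and $R$. Now let $v,\rho,\bar x,\mu$ be as in the statement.

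*Step 2: the Moreau envelope.* Since $\mu>\nu$, inequality (1) at $(\bar x,v)$ shows that the minimum
$$e(z)=\min_y\Big\{f(y)+\frac1{2\nu}\|y-z\|^2\Big\}$$
is attained for every $z$. The function $e$ is continuous, because $e-\|\cdot\|^2/(2\nu)$ is finite and concave.

If $y$ attains the minimum, then $(y,(z-y)/\nu)\in S_\nu$, so $Q_1(z,e(z))=0$. By (A4), $e$ is analytic on the dense open set $\Omega=\{\Delta_1\ne0\}$. Write $G=\nabla e$ there. The quadratic $f(y)+\|y-\cdot\|^2/(2\nu)$ touches $e$ from above at $z$, so $G(z)=(z-y)/\nu$. Thus
$$(z-\nu G(z),G(z))\in S_\nu\quad\text{for }z\in\Omega.\tag{11}$$

*Step 3: continuation over $U$.* Call $z'\in\Omega$ *good* if $w'=G(z')\in U$ and $\mathrm DG(z')$ is invertible. For such a point, $\xi(w)=G^{-1}(w)-\nu w$ is analytic near $w'$, and $(\xi(w),w)\in S_\nu$. By Lemma 2, $\xi$ is the gradient of $\psi=\langle\cdot,\xi\rangle-f\circ\xi$, and $\psi$ is a root of $Q_2$. By (A4), $\psi$ extends to one of the finitely many analytic roots over $U$. Extend $\xi$ as $\nabla\psi$.

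For $\varphi\in\Phi$, put
$$\varphi_\psi(w)=\varphi\big(\xi(w),\langle w,\xi(w)\rangle-\psi(w),w\big).$$
The identity $Q_\varphi(w,\varphi_\psi(w))=0$ holds near $w'$, and hence on $U$. If $\varphi_\psi\not\equiv0$, analyticity gives $\widehat Q_\varphi(w,\varphi_\psi(w))\equiv0$. A zero of $\varphi_\psi$ would then be a zero of $\Delta_\varphi$. Consequently,
$$\text{each }\varphi_\psi\text{ is either identically zero or nowhere zero on }U.\tag{12}$$

Applied to $\Delta_1(x+\nu w)$, this shows that $\xi(w)+\nu w\in\Omega$ for all $w\in U$. The analytic identity $G(\xi(w)+\nu w)=w$ therefore extends to $U$. By (11), $(\xi(w),w)\in S_\nu$ throughout $U$.

*Step 4: one of these maps passes through $\bar x$.* Put $\bar z=\bar x+\nu v$, and let $y\in P_\nu f(z)$. Comparing $y$ with $\bar x$ in the definition of $e(z)$ and using (1) gives
$$\frac12\Big(1-\frac\nu\mu\Big)\|y-\bar x\|^2\le\langle y-\bar x,z-\bar z\rangle.$$
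Thus $y\to\bar x$ as $z\to\bar z$. In particular, $G(z)\to v$ as $z\to\bar z$ in $\Omega$.

For each $w\in U$, the polynomials $Q_{x_i}(w,\cdot)$ are nonzero, so only finitely many $x$ satisfy $(x,w)\in S_\nu$. By (11), the fibers of $G$ over $U$ are finite. Hence $\det\mathrm DG$ cannot vanish identically on a nonempty open subset of $G^{-1}(U)$. Otherwise the constant rank theorem, applied at a point of maximal rank in that subset, would give an infinite fiber.

It follows that there are good points $z_k\to\bar z$. Along a subsequence they all give the same root $\psi$. Passing to the limit in $\xi(G(z_k))=z_k-\nu G(z_k)$ gives $\xi(v)=\bar x$.

*Step 5: rank and modulus.* By (10) and (12), $\nabla^2\psi$ has constant rank on $U$, and no partial derivative of $\psi$ of order $3$ or $4$ changes sign. Since $\|\xi(v)\|\le R$, (12) also gives $\|\xi\|\le R$ on $U$.

A differentiable convex or concave function $h$ on $[-\rho,\rho]$ satisfies $|h'(0)|\le2\sup|h|/\rho$. Apply this along coordinate lines, first to $\partial_i\psi$ and then to $\partial_{ij}\psi$. We obtain
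$$|\partial_{ij}\psi|\le2R/\rho\ \text{ on }B(v,2\rho),\qquad|\partial_{ijl}\psi|\le4R/\rho^2\ \text{ on }B(v,\rho).$$
Therefore $\|\mathrm D^2\xi\|\le4n^{3/2}R/\rho^2$ on $B(v,\rho)$. ∎

### 3.2 The radius of quadratic convergence

**Theorem 12 (A radius independent of the coefficients).** *There is an absolute constant $c$ such that the following holds. Let $f$ be proper, lower semicontinuous and of format $(s,d)$, and let $\lambda,R>0$.*

*(i) There is a nonzero polynomial of degree at most $(sd)^{cn}$ whose zero set $\Sigma\subset\mathbb R^n$ has the following property. If*
$$0<a\le\frac{\lambda\operatorname{dist}(v,\Sigma)}{6n},$$
*then $r=\min\{a,a^2/R\}$ is a radius of quadratic convergence at every $\bar x$ with $\|\bar x\|\le R$ that is $\mu$-critical for $f_v$ for some $\mu>2\lambda$.*

*(ii) Let $v$ be uniform in any ball of radius $\sigma$, and let $0<\delta<1$. With probability at least $1-\delta$, assertion (i) applies with*
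$$a=\lambda\sigma\delta\,(sd)^{-cn}.$$

*Proof.* Apply Proposition 11 with $\nu=2\lambda$, and put $\Sigma=\{\Delta=0\}$. Since $sd\ge2$, we have $\deg\Delta\le E:=(sd)^{c_1n}$ for an absolute constant $c_1$.

For (i), take $\rho=2na/\lambda$. Then $B(v,3\rho)$ misses $\Sigma$. So there is a $2\lambda$-branch through $(\bar x,v)$ with radius $\rho$ and modulus
$$K=4n^{3/2}R/\rho^2\le\lambda^2R/a^2.$$
Thus $r\le\lambda\rho$ and $Kr\le\lambda^2$, and Theorem 6 applies.

For (ii), (A3) gives $\operatorname{dist}(v,\Sigma)\ge\sigma\delta/(c_0nE)$ with probability at least $1-\delta$. It suffices to choose an absolute $c\ge c_1$ such that $6c_0n^2E\le(sd)^{cn}$. ∎

For fixed $\lambda,\sigma,\delta,R$, a starting point therefore needs only $O(n\ln(sd))$ correct digits. For the maximum eigenvalue function of Example 9, this is $O(n\ln m)$ digits.

### 3.3 Limits of the estimate

Some tilts must be excluded. For $f(x)=|x|$ and $0<v<1$, the proximal mapping is not differentiable at $\lambda(1-v)$, so no radius exceeds this number. The next example shows that the exponent in Theorem 12(ii) must be linear in $n$.

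**Example 13 (Necessity of the exponent).** Take integers $m\ge n$ and $d\ge2$ with $b=md\ge8$, and put $h=b^{-n}$. Let
$$A=\Big\{\Big(\sum_{j=1}^nk_jb^{-j},\ \eta k_2,\dots,\eta k_n\Big):k\in\{0,\dots,b-1\}^n\Big\},$$
where $\eta>0$ is so small that the vector of the last $n-1$ coordinates always has norm at most $h^2/10$. The first coordinate takes each value $0,h,\dots,1-h$ exactly once.

Let $f(x)=x_1^2/2$ on $A$, and $f=+\infty$ elsewhere. Each $k_j$ is a linear function of $x$, and the condition on it is a disjunction of $m$ equations of degree $d$. So $f$ has format $(s,d)$ with $s=nm+1$, and $h\le(sd)^{-n/2}$.

Let $\lambda=1$ and $v\in B(e_1/2,1/4)$, and let $\bar x$ minimize $f_v$. On $A$, the function $f_v+v_1^2/2$ differs from $(x_1-v_1)^2/2$ by at most $h^2/40$. Hence $|\bar x_1-v_1|<h$, and the point $y\in A$ with $y_1=\bar x_1+h$ satisfies $f_v(y)-f_v(\bar x)<2h^2$. For $z=\bar x+3he_1$ we have
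$$\tfrac12\|y-z\|^2-\tfrac12\|\bar x-z\|^2<-2h^2,$$
so $\bar x\notin P_1f_v(z)$.

Any manifold contained in $A$ has dimension zero. Thus (3) gives $z_+=x\in A\setminus\{\bar x\}$, and $\|z_+-\bar x\|\ge h$. This contradicts (7) if $r\ge5h$. For every tilt in the ball, every radius of quadratic convergence is therefore less than $5(sd)^{-n/2}$. ∎

In the classical local theory, the proximal and projection correctors both give quadratic convergence. Theorem 12 separates them.

**Example 14 (Necessity of the proximal corrector).** On $\mathbb R^2$, let
$$f^\epsilon(x)=\phi(q(x)),\qquad q(x)=\|x\|^2-1,\qquad\phi(q)=q+\sqrt{q^2+\epsilon^2}.$$
This function is analytic, and its Hessian $2\phi'I+4\phi''xx^\top$ is positive definite. Its graph is $\{t\ge0,\ t^2-2tq=\epsilon^2\}$, so it has format $(2,3)$. For $v\in B(2e_1,1)$, the minimizer $\bar x$ of $f^\epsilon_v$ has norm at most $2$. Theorem 12(ii) therefore gives a radius independent of $\epsilon$.

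Here the active manifold is $\mathbb R^2$, so the projection corrector gives the ordinary Newton method. Let $w$ be the rotation of $v$ by a small fixed angle $\theta>0$, and start at $x_0=(\nabla f^\epsilon)^{-1}(w)$.

As $\epsilon\to0$, the equation $2\phi'\|x_0\|=\|w\|\in[1,3]$ forces $\|x_0\|\to1$ with $q(x_0)/\epsilon$ bounded. Hence $\phi''(q(x_0))\to\infty$. The inverse Hessian at $x_0$ tends to $\Pi/\|w\|$, where $\Pi$ projects onto $w^\perp$. The first Newton point thus tends to $(w+\Pi v)/\|w\|$, whose norm is $\sqrt{1+\sin^2\theta}>1$.

Outside the closed unit disc, $f^\epsilon\to2q$ locally in $C^2$. So the second Newton point tends to $v/4$, whereas $\bar x\to v/\|v\|$. All these limits are uniform in $v$. For small $\epsilon$ and every $v\in B(2e_1,1)$, the method starts within $2\theta$ of $\bar x$, with gradient of norm at most $3\theta$. Two steps later it is more than $1/5$ away from $\bar x$. Since $\theta$ is arbitrary, no radius independent of $\epsilon$ exists. ∎

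## 4 A global bound in the convex case

For convex functions we can also bound the time needed to enter the basin. We use a quantitative form of generic quadratic growth (compare [BDL11]). Its proof is the classical contact set argument of Alexandrov and Jensen [Jen88].

**Lemma 15 (Quadratic growth for most tilts).** *Let $f$ be convex, with $\|x\|\le R$ on $\operatorname{dom}f$, and let $\beta>0$. Let $v$ be uniform in $B(v_0,\sigma)$. With probability at least $1-nR/(\sigma\beta)$, the function $f_v$ has a unique minimizer $\bar x(v)$ and*
$$f_v(y)\ge\min f_v+\frac1{2\beta}\|y-\bar x(v)\|^2\quad\text{for all }y.\tag{13}$$

*Proof.* We may assume that $R/\beta<\sigma$. The set $A$ of tilts satisfying (13) is closed, by lower semicontinuity and boundedness of the domain. For $v,v'\in A$, adding the two inequalities gives
$$\langle v-v',\bar x(v)-\bar x(v')\rangle\ge\|\bar x(v)-\bar x(v')\|^2/\beta.$$
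Hence $T(v)=v-\bar x(v)/\beta$ is $1$-Lipschitz on $A$.

The conjugate $f^*$ is $R$-Lipschitz. So for any $u$, the function $f^*-\frac\beta2\|\cdot-u\|^2$ has a maximizer $v$. With $\bar x=\beta(v-u)$, this means
$$f^*(w)\le f^*(v)+\langle\bar x,w-v\rangle+\frac\beta2\|w-v\|^2\quad\text{for all }w.$$
Taking conjugates gives (13) with $\bar x(v)=\bar x$. Thus $v\in A$, $T(v)=u$ and $\|v-u\|\le R/\beta$.

It follows that $T(A\cap B(v_0,\sigma))$ contains $B(v_0,\sigma-R/\beta)$. Since $T$ does not increase volume, the probability is at least $(1-R/(\sigma\beta))^n\ge1-nR/(\sigma\beta)$. ∎

Write $P=P_\lambda f_v$. The *safeguarded algorithm* starts from $u_0=P(z)$, for any $z$ with $\|z\|\le R$, and repeats the following steps.

1. (Proximal step) Set $x_k=P(u_k)$.
2. (Predictor) If $P$ is $C^2$ with constant rank near $u_k$, its local image is a manifold through $x_k$. Let $z_k$ be the Riemannian Newton point of $x_k$ for $f_v$ on this manifold. If this construction is undefined, set $z_k=x_k$.
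3. (Corrector) Let $u_{k+1}$ be whichever of $P(z_k)$ and $x_k$ has the smaller value of $f_v$.

**Theorem 16 (Smoothed complexity).** *Let $f$ be proper, lower semicontinuous, convex and of format $(s,d)$, with $\|x\|\le R$ on $\operatorname{dom}f$. Let $v$ be uniform in a ball of radius $\sigma$, let $0<\delta<1$, and put*
$$\kappa=1+\frac{2nR}{\lambda\sigma\delta}.$$
*There is an integer $k_0=O\big(\kappa\,(n\ln(sd)+\ln\kappa)\big)$, with an absolute implied constant, such that the following holds with probability at least $1-\delta$. The function $f_v$ has a unique minimizer $\bar x$, and every run of the safeguarded algorithm satisfies*
$$\|u_{k_0+j}-\bar x\|\le2R\,2^{-2^j}\quad\text{for all }j\ge0.$$

*Proof.* Apply Lemma 15 with $\beta=2nR/(\sigma\delta)=\lambda(\kappa-1)$, and Theorem 12(ii) with $\delta/2$. With probability at least $1-\delta$, inequality (13) holds and
$$r=\min\{R,a,a^2/R\},\qquad a=\tfrac12\lambda\sigma\delta(sd)^{-cn},$$
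is a radius of quadratic convergence at $\bar x$. Note that $R/r\le\kappa^2(sd)^{2cn}$.

Put $\gamma_k=f_v(u_k)-\min f_v$ and $\eta_k=\lambda\gamma_k/(2r^2)$. The definition of $P$ gives
$$f_v(P(z))-\min f_v\le\frac{\|z-\bar x\|^2}{2\lambda}\ \text{ for all }z,\qquad\|u_k-x_k\|^2\le2\lambda\gamma_k.\tag{14}$$
In particular $\eta_0\le R^2/r^2$. By (13),
$$\|u_k-\bar x\|^2\le2\beta\gamma_k=4(\kappa-1)r^2\eta_k.\tag{15}$$

Compare $x_k$ with $u_k+\theta(\bar x-u_k)$ in the proximal problem, where $\theta=1/(2\kappa)$. Convexity and (15) give
$$\gamma_{k+1}\le f_v(x_k)-\min f_v\le\Big(1-\theta+\frac{\theta^2\beta}\lambda\Big)\gamma_k\le\Big(1-\frac1{4\kappa}\Big)\gamma_k.$$
Hence $\eta_k\le1/(4\kappa)$ for all $k\ge k_0:=\lceil4\kappa\ln(4\kappa R^2/r^2)\rceil$. This $k_0$ has the stated size.

For $k\ge k_0$, (15) gives $u_k\in B(\bar x,r)$. By Definition 5(i), the manifold in step 2 then agrees with $\mathcal M$ near $x_k$. Inequalities (7) and (14) give
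$$\|z_k-\bar x\|\le\frac{\lambda\gamma_k}r,\qquad\gamma_{k+1}\le\frac{\lambda\gamma_k^2}{2r^2}.$$
Thus $\eta_{k+1}\le\eta_k^2$, and so $\eta_{k_0+j}\le(4\kappa)^{-2^j}$. By (15),
$$\|u_{k_0+j}-\bar x\|^2\le r^2(4\kappa)^{1-2^j}\le R^2\,4^{1-2^j},$$
which is the required bound. ∎

**Remark 17.** The manifold need not be known if the Jacobian of $P$ is available. In the notation of the proof of Theorem 6, $I-\mathrm DP(z)=\lambda(X(w)+\lambda I)^{-1}$. Newton's step for the equation $z=P(z)$ therefore produces the point $\xi(w)+X(w)(v-w)$, whose distance to $\bar x$ is at most $K\|z-x\|^2/(2\lambda^2)$. Estimate (7), with the radii of Theorems 6 and 12, and the bound of Theorem 16 hold for this predictor as well.
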